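\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}

\begin{document}
\title{Online Basestation Allocation with User Exits:\\ Nearly Tight Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online assignment of users to $m\ge2$ time-sharing basestations is studied when each user exits after downloading a file and the goal is to maximize the long-term sum-rate. An oblivious adversary chooses the arrival times and the rates. File sizes are hidden and i.i.d.\ with a known distribution $G$. If $G$ has finite mean and the non-zero rates lie in $[1,\Delta]$, the best randomized competitive ratio is between $\frac{m}{m-1}(1+\ln\Delta)$ and $\frac{m}{m-1}(2+\ln\Delta)$, and it equals the former for $m=2$. If users also leave after a fixed timeout, and the non-zero rates exceed a floor determined by $G$ and the timeout, the dependence on $\Delta$ disappears. The best ratio is then finite if and only if $G$ has finite mean, and an explicit formula gives it for every such $G$ up to absolute constants. In this setting a simple rule has ratio below $\frac{8m}{m-1}$ for exponential or constant file sizes. None of the results needs a random arrival order.
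\end{abstract}

\section{Introduction}
A cellular network must attach each new user to a basestation without knowing who will come next. Since a basestation divides its time among its users, a slow user admitted now takes time away from a fast user who arrives later. Association and admission control for such systems have been studied at length under stationary stochastic traffic \cite{MR,BP,Kim}, including models with impatient users \cite{BGRZ,GRZ}.

Thangaraj and Vaze \cite{TV} asked what can be guaranteed with no statistical model of the rates. They used the \emph{competitive ratio}, the factor by which an online algorithm can fall behind the offline optimum. Their system is \emph{closed}: $n$ users arrive and nobody leaves. In a worst-case order, the best deterministic ratio grows as $n$. In a uniformly random order, their HideAndSeek algorithm has ratio $8m/(m-1)$, and the matching algorithm of \cite{KRTV} lowers the $8$ to $e$. The waterfilling variant in \cite{TTV} is also closed.

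The problem left open in \cite{TV} is the queueing version, in which users exit when their service is complete and the long-term sum-rate is to be maximized. We take up that problem. Arrival times and rates are adversarial, and users may arrive in batches of any size. The problem statement in \cite{TV} does not specify service requirements. We make the usual queueing assumption that file sizes are i.i.d.\ and are not announced.

Several neighboring problems have worst-case guarantees. (a) In one-way trading and online knapsack problems with value densities in $[1,\Delta]$, the ratio is logarithmic in $\Delta$ \cite{EFKT,ZCL}, and Sun et al.\ \cite{Sun} determine it within an additive one for multiple fractional knapsacks. These are the closest results to our Section \ref{sec:inf}, and our threshold distribution and the last step of our lower bound there come from this literature. However, a knapsack has a known capacity, its items have known sizes, and an accepted item keeps its value. Here the horizon is unlimited, sizes are hidden, and admitted users can starve one another. (b) In online matching, each resource can be given an independent random price and analyzed by deleting it \cite{KVV,DJK}, which also helps when capacities are unknown \cite{Udwani}. We borrow this method. (c) In throughput scheduling with deadlines \cite{EMS}, the algorithm sees job sizes and chooses which job runs. (d) Universal scheduling \cite{Neely} handles arbitrary traffic, but its benchmark has bounded lookahead.

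We prove the following.
\begin{itemize}
\item Suppose that users leave only when their files are complete, the mean file size $\mu$ is finite, and all rates lie in $\{0\}\cup[1,\Delta]$. Then the best competitive ratio $\eta^*$ satisfies
\[
\frac{m}{m-1}(1+\ln\Delta)\le\eta^*\le\frac{m}{m-1}(2+\ln\Delta),
\]
with equality on the left for $m=2$ (Theorems \ref{thm:up} and \ref{thm:low}).

\item Suppose that users also leave after a fixed time $\tau$, and that non-zero rates exceed a floor depending on $G$ and $\tau$. Then no common upper bound on the rates is needed. For a file size $S\sim G$ with $\mu<\infty$, let
\begin{equation}\label{eq:psi}
g(y)=\E\min(S,y),\qquad J(y)=\int_0^y\frac{g(z)}{z}\,dz,\qquad \Psi(G)=\min_{y>0}\frac{\mu+J(y)}{g(y)}.
\end{equation}
We show that $\Psi(G)/6\le\eta^*\le62\frac{m}{m-1}\Psi(G)$, and that $\eta^*=\infty$ if $\mu=\infty$ (Theorem \ref{thm:psi}). For Pareto sizes of index $\alpha\downarrow1$, the ratio is of order $(\alpha-1)^{-1/2}$.

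\item With a timeout, suppose that the mean residual file size never exceeds $\mu$ and that non-zero rates are at least $46\mu/\tau$. Then a rule based on the best instantaneous rate has ratio below $8m/(m-1)$ (Theorem \ref{thm:best}). This is the constant that \cite{TV} obtained for the closed system in random order.
\end{itemize}

\section{Allocation with User Exits: Model and Preliminaries}
There are $m\ge2$ basestations. An \emph{input} $\sigma$ is a sequence of users with arrival times $0\le a_1\le a_2\le\cdots$, finitely many in each bounded interval. User $i$ has rate $w_{ij}\ge0$ to basestation $j$, and $\sup_{i,j}w_{ij}<\infty$ within each input. User $i$ wants a file of $S_i$ bits. The $S_i$ are i.i.d.\ with distribution $G$ on $(0,\infty]$ and mean $\mu$.

A basestation holding $Q$ users gives each a fraction $1/Q$ of its time. The basestation time that a user accumulates is its \emph{airtime}, and user $i$ receives $w_{ij}$ bits per unit of airtime at basestation $j$. It exits when it has received $S_i$ bits or at time $a_i+\tau$, whichever comes first. The \emph{timeout} $\tau\in(0,\infty]$ is the same for all users. Exits are processed before simultaneous arrivals.

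The queueing problem of \cite{TV} has $\tau=\infty$. Their closed system is the case of finite $\tau$ with all $a_i=0$ and $S_i=\infty$.

\subsection{Online algorithms and the offline benchmark}
An online algorithm $\A$ sees the rates of a user on arrival and must assign it to one basestation irrevocably. Users with equal arrival times are shown and assigned one by one. The algorithm knows $G$ and $\tau$, may randomize, and observes exits, but it is not told the sizes. The input is fixed in advance. Let $B_\A(\sigma,T)$ be the expected number of bits delivered in $[0,T]$.

The benchmark is a scheduler that knows $\sigma$ and all sizes. At each time $t$ it may divide the time of each basestation arbitrarily among the users with $a_i\le t\le a_i+\tau$, provided that user $i$ receives at most $S_i$ bits in total. Let $B^*(\sigma,T)$ be the expectation of the largest number of bits it can deliver in $[0,T]$.

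\subsection{Long-term sum-rate}
Define
\[
R_\A(\sigma)=\liminf_{T\to\infty}\frac{B_\A(\sigma,T)}{T},\qquad R^*(\sigma)=\liminf_{T\to\infty}\frac{B^*(\sigma,T)}{T}.
\]
For a class of inputs, $\eta(\A)$ is the least $c$ such that $R^*(\sigma)\le cR_\A(\sigma)$ throughout the class, and $\eta^*=\inf_\A\eta(\A)$. In our lower bounds the offline solution is just a fixed assignment, which does not know the sizes and obeys time-sharing. All our results therefore hold for that weaker benchmark too.

\subsection{Hiding a basestation}
Each of our algorithms starts with the hiding step of \cite{TV}. A uniformly random basestation $j_0$ receives all unwanted users. The other basestations are \emph{visible}, and users sent to them are \emph{admitted}. We count only the bits delivered to admitted users. The optimal schedule does not depend on $j_0$, so in expectation it delivers $\frac{m-1}{m}B^*(\sigma,T)$ bits through visible basestations.

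\section{Bounds on the Competitive Ratio without Timeouts}\label{sec:inf}
In this section $\tau=\infty$, $\mu<\infty$, and all rates lie in $\{0\}\cup[1,\Delta]$ for a known $\Delta$. Put $C=1+\ln\Delta$.

\subsection{Upper bound}
Let $\Theta$ have mass $1/C$ at $1$ and density $1/(Cz)$ on $(1,\Delta]$. Then
\begin{equation}\label{eq:theta}
\E\big[\Theta\,\mathbf 1\{\Theta\le w\}\big]=w/C\qquad\text{for all }w\in\{0\}\cup[1,\Delta].
\end{equation}

\noindent\textbf{Ticket Algorithm}
\begin{enumerate}
\item Hide $j_0$. Each visible basestation $j$ draws an independent copy $\Theta_j$ of $\Theta$ and owns one ticket for each date $0,\ \mu/\Theta_j,\ 2\mu/\Theta_j,\ldots$
\item User $i$ may take a free ticket of $j$ if $w_{ij}\ge\Theta_j$ and the ticket is dated $a_i$ or later. It takes the earliest such ticket, breaking ties by basestation index, and joins its owner immediately.
\item A user that can take no ticket joins $j_0$.
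\end{enumerate}
Tickets only guide the assignment, and nobody waits for the date on a ticket. Note that the assignment does not depend on the sizes.

\begin{theorem}\label{thm:up}
Let $\tau=\infty$ and $\mu<\infty$. For every $\e\in(0,1)$ there is a constant $K=K(\e,G)$ such that, for every input with rates in $\{0\}\cup[1,\Delta]$ and every $T$,
\[
B_{\rm Ticket}(\sigma,T)\ge(1-\e)\,\frac{m-1}{m}\,\frac{B^*(\sigma,T)}{2+\ln\Delta}-mK.
\]
Hence $\eta^*\le\frac{m}{m-1}(2+\ln\Delta)$. For $m=2$, both bounds hold with $1+\ln\Delta$ in place of $2+\ln\Delta$.
\end{theorem}

Fix $T$, $j_0$ and the thresholds. Call a ticket \emph{early} if its date is at most $T$. Let $U$ be the set of users that take early tickets, and let $u_j$ be the number of early tickets of $j$ that are taken. For visible $j$, let $U^j$ be the set $U$ obtained by rerunning the algorithm without the tickets of $j$. We need the following property of greedy matching.

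\begin{lemma}\label{lem:mono}
$U^j\subseteq U$. Moreover, for every $i$, the number of the first $i$ users that lie in $U\setminus U^j$ is at most the number of early tickets of $j$ taken by the first $i$ users.
\end{lemma}
\begin{proof}
Consider the early tickets of basestations other than $j$. We claim that after each arrival, any such ticket that is free in the rerun is free in the original run. Suppose this holds before a user arrives, and that in the original run the user takes a ticket that is free in both runs. It is the user's first choice from a larger set, so the user takes it in the rerun as well. The claim follows by induction.

A user that finds an early ticket in the rerun thus finds one in the original run. Also, the first $i$ users take no more early tickets outside $j$ in the original run than in the rerun. This gives both statements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
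Let $t_{ij}$ be the airtime of user $i$ at $j$ in an optimal schedule for $[0,T]$. It depends only on $\sigma$, $T$ and the sizes, and $\sum_jw_{ij}t_{ij}\le S_i$. Write $\E_S$ for expectation over the sizes. We first show that for visible $j$,
\begin{equation}\label{eq:station}
\E_S\Big[\Theta_j\sum_{i\notin U^j:\ w_{ij}\ge\Theta_j}t_{ij}\Big]\le\mu(u_j+1).
\end{equation}
If all early tickets of $j$ are taken, the left side is at most $\Theta_jT\le\mu u_j$. Otherwise let $s$ be the date of the last early ticket of $j$ that is never taken. Write $u_j=u'+u''$, where $u'$ counts dates before $s$ and $u''$ counts dates after $s$.

A user with $a_i\le s$ and $w_{ij}\ge\Theta_j$ could have taken the ticket dated $s$. So it lies in $U$, and if it took a ticket of $j$, that ticket is dated before $s$. By Lemma \ref{lem:mono}, at most $u'$ such users lie outside $U^j$. Each has $\Theta_jt_{ij}\le S_i$, so they contribute at most $\mu u'$ to \eqref{eq:station}. Users with $a_i>s$ contribute at most $\Theta_j(T-s)$. This is at most $\mu(u''+1)$, because every ticket of $j$ in $(s,T]$ is taken. This proves \eqref{eq:station}.

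Given $j_0$, the threshold $\Theta_j$ is independent of $U^j$ and the $t_{ij}$. Averaging \eqref{eq:station} over the thresholds and using \eqref{eq:theta}, we get
\[
\E\sum_{i\notin U^j}w_{ij}t_{ij}\le C\mu(\E u_j+1).
\]
Since $U^j\subseteq U$, the remaining bits satisfy
\begin{equation}\label{eq:rest}
\E\sum_{j\ne j_0}\sum_{i\in U^j}w_{ij}t_{ij}\le\E\sum_{i\in U}S_i=\mu\E|U|.
\end{equation}
We add these bounds, use $\sum_ju_j=|U|$, and average over $j_0$:
\begin{equation}\label{eq:virtual}
\frac{m-1}{m}B^*(\sigma,T)\le(C+1)\mu\E|U|+Cm\mu.
\end{equation}
If $m=2$, then $U^j$ is empty. The left side of \eqref{eq:rest} vanishes, and $C+1$ becomes $C$.

It remains to turn tickets into delivered bits. Fix a visible $j$, and now let $s$ be the last time in $[0,T]$ by which all users that joined $j$ strictly before $s$ have exited. Let $\nu$ be the number of these users. All later users of $j$ hold tickets dated $s$ or later, so
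\[
u_j\le\nu+\Theta_j(T-s)/\mu+1.
\]
During $(s,T]$ the basestation is busy and all its users have rate at least $\Theta_j$. If $S'_1,S'_2,\ldots$ are the sizes of its users in order, it delivers at least
\[
S'_1+\cdots+S'_\nu+\Theta_j(T-s)\ge(1-\e)\mu(u_j-1)-D_j
\]
bits by time $T$, where $D_j=\sup_{k\ge0}\sum_{i\le k}\big((1-\e)\mu-S'_i\big)$.

The steps of this random walk are i.i.d., are bounded above, and have negative mean. So some $\lambda=\lambda(\e,G)>0$ satisfies $\E e^{\lambda((1-\e)\mu-S)}\le1$. The maximal inequality for non-negative supermartingales gives $\Pr(D_j>z)\le e^{-\lambda z}$, and thus $\E D_j\le1/\lambda$. Summing over $j$ and applying \eqref{eq:virtual} proves the theorem with $K=2\mu+1/\lambda$.
\end{proof}

\subsection{Lower bound}
\begin{theorem}\label{thm:low}
Let $\tau=\infty$ and $\mu<\infty$. On inputs with rates in $\{0\}\cup[1,\Delta]$, every randomized online algorithm has $\eta(\A)\ge\frac{m}{m-1}(1+\ln\Delta)$.
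\end{theorem}

The input offers groups of increasing rate and rapidly decreasing size. Once the algorithm has accepted enough users to profit from one group, all faster groups are starved.

\begin{proof}
Fix $\A$, $0<\e<1/m$ and $L\ge2$. Let $v_0=0$ and $v_k=\Delta^{(k-1)/(L-1)}$ for $1\le k\le L$. Put $C_L=1+\sum_{k=1}^{L-1}(1-v_k/v_{k+1})$, so that $C_L\to C$ as $L\to\infty$. We build the input in phases. Consider a phase starting at time $t_0$, and let $h$ be the number of users in earlier phases.

\emph{Parameters.} We choose durations $T_L\le T_{L-1}\le\cdots\le T_1$ in this order, set $n_k=\lceil2v_kT_k/\mu\rceil$ for $k\ge1$, and finally choose an integer $n_0$. Each choice is made large enough for the following to hold, where $S_1,S_2,\ldots$ denote i.i.d.\ sizes.
\begin{enumerate}
\item[(a)] $h\mu+\mu+1\le\e T_L$.
\item[(b)] For all $n\ge2T_L/\mu$, with probability at least $1-\e$,
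\[
\sum_{i\le n}S_i-\frac h\e\max_{i\le n}S_i>\frac{\mu n}{2}.
\]
\item[(c)] For $0\le k<L$, we have $\Delta(n_{k+1}+\cdots+n_L)\,\E X_k\le1$, where
\[
X_k=\max\Big\{x\in[0,T_{k+1}]:\sum_{i\le\lceil\e n_k\rceil}\min(S_i/\Delta,x)\le T_{k+1}\Big\}.
\]
\end{enumerate}
Condition (b) can be met by the strong law of large numbers, which also gives $\max_{i\le n}S_i/n\to0$. Condition (c) can be met because $X_k$ is bounded and tends to $0$ almost surely as $n_k\to\infty$.

\emph{The phase.} All its users arrive at time $t_0$. Level $0$ comes first and consists of $n_0$ users whose rates are all zero. Some basestation $j$ receives at least $n_0/m$ of them with probability at least $1/m$. Fix such a $j$. Levels $1,\ldots,\ell$ follow, where level $k$ has $n_k$ users with rate $v_k$ to $j$ and rate zero elsewhere. The phase ends at $t_0+T_\ell$. We now choose $\ell$.

\emph{The online algorithm.} Run $\A$ with $\ell=L$. Its decisions in this phase are independent of the new sizes, and its decisions for smaller $\ell$ are a prefix of these. Let $\kappa$ be the first $k$ such that at least $\e n_k$ users of levels $0,\ldots,k$ are sent to $j$, with $\kappa=\infty$ if there is none. Put $q_k=\Pr(\kappa=k)$. By the choice of $j$, $q_0\ge1/m$.

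Fix $\ell$ and condition on the decisions. We bound the expected bits received by the new users during the phase.
\begin{itemize}
\item If $\kappa>\ell$, fewer than $\e n_\ell$ new users join $j$. They receive at most $\e\mu n_\ell\le2\e\Delta T_\ell+\mu$ bits.
\item If $\kappa=k\le\ell$, levels $0,\ldots,k$ receive at most $v_kT_\ell$ bits. Suppose $k<\ell$ and a user of a higher level obtains airtime $x$ at $j$. Every new user $i$ at $j$ then obtains at least $\min(S_i/\Delta,x)$, within a total time of $T_\ell\le T_{k+1}$. So $x$ is bounded by a copy of $X_k$, and by (c) the higher levels together receive at most one bit in expectation.
\end{itemize}
Earlier users receive at most $h\mu$ bits in expectation over all time. With $F_\ell=\sum_{k=1}^\ell q_kv_k$, condition (a) gives $B_\A(\sigma,t_0+T_\ell)\le(F_\ell+3\e\Delta)T_\ell$. Summation by parts gives
\[
\frac{F_L}{v_L}+\sum_{k=1}^{L-1}\frac{F_k}{v_k}\Big(1-\frac{v_k}{v_{k+1}}\Big)=\sum_{k=1}^Lq_k\le\frac{m-1}{m}.
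\]
Hence some $\ell\ge1$ has $F_\ell/v_\ell\le\frac{m-1}{mC_L}$, and we use this $\ell$. Since $v_\ell\ge1$,
\begin{equation}\label{eq:dip}
\frac{B_\A(\sigma,t_0+T_\ell)}{t_0+T_\ell}\le v_\ell\Big(\frac{m-1}{mC_L}+3\e\Delta\Big).
\end{equation}
The choices of $j$ and $\ell$ depend only on probabilities, so the input is fixed in advance.

\emph{The offline assignment.} Send level $\ell$ to $j$ and the rest of the phase elsewhere. Level $\ell$ receives at most $v_\ell T_\ell\le\mu n_\ell/2$ bits during the phase. By (b), with probability at least $1-\e$, more than $h/\e$ of its users remain until the phase ends. They share $j$ with at most $h$ older users, so they hold at least a fraction $1-\e$ of its time. The expected offline sum-rate is thus at least $(1-\e)^2v_\ell$ at every moment of the phase.

Every phase has length at least $1$, so the phases cover $[0,\infty)$. Let $v$ be the smallest value of $v_\ell$ used in infinitely many phases. The offline long-term sum-rate is at least $(1-\e)^2v$, while \eqref{eq:dip} gives $R_\A(\sigma)\le v\big(\frac{m-1}{mC_L}+3\e\Delta\big)$. Let $\e\to0$ and $L\to\infty$.
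\end{proof}

\emph{Discussion:} As $\Delta$ grows, the best ratio is asymptotic to $\frac{m}{m-1}\ln\Delta$ for every $G$ of finite mean. The factor lost by hiding a basestation is unavoidable. The logarithm arises because a backlog that pays off over a long horizon blocks faster users over a short one. A timeout removes this conflict, as we show next.

\section{Bounds on the Competitive Ratio with Timeouts}
Now let $\tau<\infty$, and let all rates lie in $\{0\}\cup[r,\infty)$ for some $r>0$. Recall \eqref{eq:psi}. The function $g$ is concave and non-decreasing with $g(0)=0$. Hence $g(z)/z$ is non-increasing and $g(y)\le J(y)\le y$. When $\mu<\infty$, the quotient in \eqref{eq:psi} is continuous and tends to infinity as $y\to0$ and as $y\to\infty$. It therefore has a minimizer, which we call $y_G$.

\begin{theorem}\label{thm:psi}
Let $\tau<\infty$, and consider inputs with rates in $\{0\}\cup[r,\infty)$.
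\begin{enumerate}
\item[(i)] If $\mu<\infty$ and $r\ge32y_G/\tau$, then $\eta^*\le62\frac{m}{m-1}\Psi(G)$.
\item[(ii)] If $\mu<\infty$, then $\eta^*\ge\Psi(G)/6$ for every $r$.
\item[(iii)] If $\mu=\infty$, then $\eta^*=\infty$ for every $r$.
\end{enumerate}
\end{theorem}

We always have $\Psi\ge2$. Taking $y=\mu$ shows that $\Psi=2$ for constant sizes and $\Psi<3.2$ for exponential sizes. The Pareto case is computed in the Appendix.

In the proofs we rescale time so that $\tau=1$. For upper bounds it suffices to show that $B^*(\sigma,\infty)\le cB_\A(\sigma,\infty)$ for every finite input. Indeed, let $\sigma$ have rates at most $W$, and let $\sigma_T$ consist of its users that arrive by $T$. Then
\[
B^*(\sigma,T)\le B^*(\sigma_T,\infty)\le cB_\A(\sigma_T,\infty)\le c\big(B_\A(\sigma,T)+mW\big),
\]
which gives $\eta(\A)\le c$.

\subsection{Upper bound}
Write $y=y_G$ and $\theta=4J(y)$.

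\noindent\textbf{Window Algorithm}
\begin{enumerate}
\item Hide $j_0$.
\item When user $i$ arrives, let $N_j$ be the number of users already admitted to $j$ during $[a_i-\tau,a_i]$.
\item Admit $i$ to the first visible $j$ with $w_{ij}\tau\ge\theta(N_j+1)$. If there is none, send $i$ to $j_0$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:psi}(i)]
Fix a finite input and $j_0$. The admissions are then deterministic. Let $A_j$ users be admitted to $j$, and put $A=\sum_{j\ne j_0}A_j$. Note that $r\ge32y\ge8\theta$.

\emph{The benchmark.} It delivers at most $\mu A$ expected bits to admitted users. Suppose user $i$ is not admitted and $w_{ij}>0$ for a visible $j$. Then $8\theta\le w_{ij}<\theta(N_j+1)$, so $N_j\ge8$ and $w_{ij}<\frac98\theta N_j$. If $i$ is served at time $t$, this $N_j$ is at most the number of admissions to $j$ in $[t-2,t]$. That number has integral $2A_j$ over $t$. The expected bits delivered by the benchmark through visible basestations are therefore at most
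\begin{equation}\label{eq:optwin}
\mu A+\tfrac94\theta A\le9\big(\mu+J(y)\big)A.
\end{equation}

\emph{One admitted user.} Fix a visible $j$ and write $w_h=w_{hj}$. For a user $i$ admitted to $j$, consider two groups of users admitted to $j$. The first consists of $i$ and its predecessors arriving in $[a_i-1,a_i]$, and has size $b_i$. The second consists of its successors arriving in $[a_i,a_i+1]$, and has size $f_i$. In each group the $k$-th user has rate at least $\theta k$, because the previous $k-1$ were counted when it was admitted. Put
\[
M_i=\max(b_i,f_i),\qquad x=\min\Big(\frac1{20},\frac{y}{\theta M_i}\Big),\qquad Z=\sum_{h\ne i}\min(S_h/w_h,x),
\]
where the sum runs over both groups. Since $\E\min(S/w,x)=g(wx)/w$ and $g(z)/z$ is non-increasing,
\[
\E Z\le2\sum_{k=1}^{M_i}\frac{g(\theta kx)}{\theta k}\le\frac2\theta J(\theta M_ix)\le\frac2\theta J(y)=\frac12.
\]
The terms of $Z$ are independent and lie in $[0,x]$, so its variance is at most $x\E Z\le1/40$. Chebyshev's inequality gives $\Pr(Z>19/20)\le10/81<1/8$.

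If $Z\le19/20$, user $i$ receives at least $\min(S_i,w_ix)$ bits. Otherwise it would stay throughout $[a_i,a_i+1]$ and obtain airtime less than $x$. Only users of the two groups are served in this interval, and each other user $h$ would obtain at most $\min(S_h/w_h,x)$ of it. This would give $1<x+Z\le1$.

Now $Z$ is independent of $S_i$. Also, $w_i\ge\max(20y,\theta b_i)$ implies $w_ix\ge yb_i/M_i$. By concavity, the expected number of bits of user $i$ is at least
\[
\frac78\,g(w_ix)\ge\frac78\,g(y)\,\frac{b_i}{M_i}.
\]

\emph{Summing over users.} For each integer $s$, let $c_s$ be the number of admissions to $j$ in $[s,s+1)$, and put $d_s=c_{s-1}+c_s+c_{s+1}$. The $k$-th user of this interval has $b_i\ge k$ and $M_i\le d_s$. By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{b_i}{M_i}\ge\sum_{s:\,c_s>0}\frac{c_s^2}{2d_s}\ge\frac{A_j}{6},
\]
since $\sum_sc_s=A_j$ and $\sum_sd_s=3A_j$. The algorithm thus delivers at least $\frac7{48}g(y)A$ expected bits. Compare this with \eqref{eq:optwin}, use $9\cdot48/7<62$, and average over $j_0$.
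\end{proof}

\subsection{Lower bounds}
Take rates $r\le v_1<\cdots<v_L$ with $v_{k+1}\ge2v_k$. Level $k$ consists of $n_k=\lceil v_k/g(v_k)\rceil$ users with rate $v_k$ to basestation $1$ and rate zero elsewhere. Put $n=\sum_kn_k$. In the batch $\sigma_\ell$, levels $1,\ldots,\ell$ arrive in this order at one instant, into an empty system.

An offline assignment can send only level $\ell$ to basestation $1$. Writing $z_i=\min(S_i/v_\ell,1)$, that basestation is then busy for time $\min(1,\sum_iz_i)\ge1-\prod_i(1-z_i)$. Since $n_\ell\E z_i\ge1$, it delivers at least
\begin{equation}\label{eq:off}
(1-1/e)\,v_\ell
\end{equation}
bits in expectation.

Fix the random choices of an online algorithm. Let $H$ be the set of users it sends to basestation $1$ on $\sigma_L$. This set is independent of the sizes in the batch, and on $\sigma_\ell$ the algorithm sends the part of $H$ in levels $1,\ldots,\ell$. For $i\in H$, write $w_i$ for its rate and $p_i=S_i/w_i$, and define
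\[
X_i=\max\Big\{x\in[0,1]:\sum_{h\in H\setminus\{i\}:\ w_h\le w_i}\min(p_h,x)\le1\Big\},\qquad\Phi=\sum_{i\in H}\frac{\E g(w_iX_i)}{w_i}.
\]
The next lemma shows how $J$ constrains every algorithm.

\begin{lemma}\label{lem:count}
Let $B_\ell$ be the expected number of bits that the algorithm delivers on $\sigma_\ell$. Then
\begin{align}
\sum_{\ell=1}^LB_\ell/v_\ell&\le2\Phi,\label{eq:phi}\\
\sum_{i\in H}\Pr(X_i\ge x)\frac{g(w_ix)}{w_i}&\le\min(1+x,nx)\qquad(0<x\le1),\label{eq:layer}\\
\sum_{i\in H}\frac{\E J(w_iX_i)}{w_i}&\le2+\ln n.\label{eq:J}
\end{align}
\end{lemma}
\begin{proof}
If user $i$ obtains airtime $x$ in a batch containing it, every $h\in H$ with $w_h\le w_i$ obtains at least $\min(p_h,x)$. Thus $x\le X_i$. Since $X_i$ is independent of $S_i$, user $i$ receives at most $\E g(w_iX_i)$ expected bits. Now \eqref{eq:phi} follows from $\sum_{\ell:\,v_\ell\ge w_i}1/v_\ell\le2/w_i$.

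Fix $x$ and consider $\sum_{i:\,X_i\ge x}\min(p_i,x)$, which is at most $nx$. If the sum is not empty, take a user $i$ of largest rate in it. The other terms total at most $1$ by the definition of $X_i$, so the sum is at most $1+x$. Taking expectations and using the same independence gives \eqref{eq:layer}. Integrating \eqref{eq:layer} against $dx/x$ over $(0,1]$, with a split at $x=1/n$, gives \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:psi}(ii) and (iii)]
Suppose the levels can be chosen so that $\Phi\le\delta L$ for every $H$. Averaging \eqref{eq:phi} over the random choices shows that any algorithm has some $\ell$ for which it delivers at most $2\delta v_\ell$ expected bits. Present such a batch at each integer time. The system is empty at these times, and the past acts only as extra randomness, independent of the new sizes. So each $\ell$ can be fixed in advance. Comparing with \eqref{eq:off} batch by batch, we get
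\begin{equation}\label{eq:delta}
\eta^*\ge\frac{1-1/e}{2\delta}.
\end{equation}

For the choice $v_k=2^kr$ and $L\to\infty$, we have
\begin{equation}\label{eq:dyadic}
\ln n\le L\ln2+O(1),\qquad\sum_{i\in H}\frac1{w_i}\le\sum_{k=1}^L\Big(\frac1{g(v_k)}+\frac1{v_k}\Big)=\frac L\mu+o(L),
\end{equation}
where $1/\mu=0$ if $\mu=\infty$.

\emph{Finite mean.} By definition, $g(z)\le(\mu+J(z))/\Psi(G)$ for all $z$. Hence \eqref{eq:J} and \eqref{eq:dyadic} give $\Phi\le(1+\ln2+o(1))L/\Psi(G)$. Since $2(1+\ln2)/(1-1/e)<6$, part (ii) follows from \eqref{eq:delta}.

\emph{Infinite mean.} We show that every $\delta>0$ is attainable. First suppose that $J(z)/g(z)\to\infty$ as $z\to\infty$. Then there is a $z_0$ with $g(z)\le g(z_0)+\delta J(z)$ for all $z$. By \eqref{eq:J} and \eqref{eq:dyadic}, $\Phi\le\delta L\ln2+o(L)$, which is at most $\delta L$ for large $L$.

Otherwise there is a $K$ such that $J(v)\le Kg(v)$ for arbitrarily large $v$. Choose all the $v_k$ among these values. For $x\in(0,1)$ we have $g(vx)\ln(1/x)\le J(v)$ by monotonicity, and $g(v)\le g(vx)/x$ by concavity. Therefore
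\[
\E g(w_iX_i)\le g(w_ix)+\Pr(X_i\ge x)g(w_i)\le\frac{Kg(w_i)}{\ln(1/x)}+\frac{\Pr(X_i\ge x)\,g(w_ix)}{x}.
\]
Since $n_kg(v_k)/v_k\le2$, inequality \eqref{eq:layer} yields $\Phi\le2KL/\ln(1/x)+2/x$. This is at most $\delta L$ if we take $x$ small and then $L$ large.
\end{proof}

\emph{Discussion:} Some floor on the rates is necessary in part (i). For every $G$ we have $J(v)\le2g(v)$ for all small $v$. If arbitrarily small rates were allowed, the last case of the proof could use such values for the $v_k$ and would give $\eta^*=\infty$. Users that slow almost never finish, so the system behaves like a closed one.

\subsection{A practical rule}
For light-tailed sizes, a basestation only needs to know its current number of users $Q_j$. Put $\rho=\sqrt2\,\mu/\tau$.

\noindent\textbf{BestRate Algorithm}
\begin{enumerate}
\item Hide $j_0$.
\item When user $i$ arrives, find a visible $j$ that maximizes the instantaneous rate $w_{ij}/(Q_j+1)$.
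\item Admit $i$ to $j$ if this rate is at least $\rho$. Otherwise send $i$ to $j_0$.
\end{enumerate}
Admission by a minimum rate is familiar from stochastic models \cite{MR,BP}. Here only the newcomer is tested, so fast users may push older slow users below $\rho$. This plays the role of free disposal in online matching \cite{FKMMP}.

\begin{theorem}\label{thm:best}
Let $\tau<\infty$ and $\mu<\infty$. Suppose that $\E(S-z)^+\le\mu\Pr(S>z)$ for all $z\ge0$, as holds for exponential and constant sizes. On inputs whose non-zero rates are at least $46\mu/\tau$, BestRate has competitive ratio less than $8m/(m-1)$.
\end{theorem}
\begin{proof}
Take $\tau=1$, and fix a finite input and $j_0$. Let $A$ be the expected number of admitted users, $P$ the expected total time they spend in the system, and $B$ the expected number of bits they receive.

The $k$-th oldest user present at a visible basestation has rate at least $\rho k$, since the $k-1$ older ones were there when it was admitted. The sum-rate of a basestation is the average rate of its users, so it is always at least $\rho Q_j/2$. Integrating over time gives $\rho P\le2B$.

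Let $Y_i$ be the number of bits that user $i$ would receive if $S_i$ were replaced by $\infty$. The pair consisting of $Y_i$ and the admission decision for $i$ is independent of $S_i$. The true run agrees with the modified run until $i$ exits. So $i$ misses $(S_i-Y_i)^+$ bits, and it stays for a full time unit when $S_i>Y_i$. By the assumption on $G$, the admitted users miss at most $\mu P$ bits in expectation. Hence
\[
\mu A\le B+\mu P\le(1+\sqrt2)B.
\]

The benchmark delivers at most $\mu A$ expected bits to admitted users. Suppose $i$ is not admitted and $w_{ij}>0$ for a visible $j$. At its arrival $32\rho\le w_{ij}<\rho(Q_j+1)$, so $w_{ij}<\frac{33}{32}\rho Q_j$. If $i$ is served at time $t$, this $Q_j$ is at most the number of users that the algorithm held at $j$ at some moment of $[t-1,t]$. When this number is integrated over $t$, each admitted user contributes its stay plus $1$. The expected bits of the benchmark through visible basestations are thus at most
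\[
\mu A+\tfrac{33}{32}\rho(P+A)\le\Big(1+\sqrt2+\tfrac{33}{32}(4+\sqrt2)\Big)B\le7.998B.
\]
Averaging over $j_0$ completes the proof.
\end{proof}

\section{Conclusions}
We studied the queueing problem of \cite{TV} with hidden i.i.d.\ file sizes and adversarial arrivals and rates. Without timeouts, and for sizes of finite mean, the best ratio is determined within an additive $m/(m-1)$ and is governed by the spread of the rates. With a timeout and a floor on the rates, it is determined within a constant factor and is governed by the file-size distribution.

Three questions remain. The first is to close the gaps in the constants. The second is to find the ratio when the number of arrivals per unit time is capped, since our lower bounds use large batches. The third concerns fairness: as in \cite{TV}, users sent to the hidden basestation receive no guarantee.

\appendices
\section{Estimation of $\Psi(G)$ for Pareto Sizes}
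Let $\Pr(S>z)=z^{-(1+\delta)}$ for $z\ge1$, so that $\mu=1+1/\delta$. We show that $\Psi(G)=(1+o(1))\sqrt{2/\delta}$ as $\delta\downarrow0$.

Since $zg'(z)=z\Pr(S>z)\le1$, we have $J(y)\ge\int_0^yg(z)g'(z)\,dz=g(y)^2/2$. Hence
\[
\Psi(G)\ge\min_{s>0}\Big(\frac\mu s+\frac s2\Big)=\sqrt{2\mu}.
\]
For the other direction, take $y=e^u$ with $u=\sqrt{2/\delta}$. Then $g(y)=1+(1-e^{-\delta u})/\delta=(1+o(1))u$ and $J(y)\le1+u+u^2/2$. Substituting in \eqref{eq:psi} gives $\Psi(G)\le(1+o(1))\sqrt{2/\delta}$.

\end{document}
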